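\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\FH}{\mathcal F_H}
\newcommand{\Fh}{\mathcal F_h}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\graph}{\operatorname{graph}}
\newcommand{\cf}{\operatorname{cf}}
\newcommand{\Fin}{\mathrm{Fin}}
\newcommand{\K}{\mathbb K}

\title{The Kleene--Brouwer Order Is Unavoidable\\ in Consistent Inductive Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How complicated must an order on evidence be if it is to certify that a
learner errs only finitely often? \citet{lu2026} showed that a binary
class is consistent exactly when its finite traces carry a witness
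order, and obtained one from the Kleene--Brouwer ordering. We prove in
ZFC that this construction is optimal up to order embedding. For every
uncountable cardinal $\kappa$, there is a consistent class on $\kappa$
inputs all of whose witness orders contain the entire Kleene--Brouwer
order on $\kappa^{<\omega}$. We also determine how long the well-orders
attached to individual targets must be. The optimal strict bound is
$\omega^2$ on countable domains and $\omega_1^{\omega+2}$ on domains of
size $\aleph_1$. The lower bounds on uncountable domains apply to every
linearly ordered mistake counter, for any learner.
\end{abstract}

\section{Introduction}
A guarantee of finitely many prediction errors is usually proved by
exhibiting a quantity that drops at each error. For classes with a uniform
mistake bound, a natural number suffices \citep{littlestone1988}. For
classes without an infinite Littlestone tree, an ordinal suffices
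\citep{bousquet2021}. When the bound may depend on the target
\citep{lu2024}, one can use the negative of the number of errors so far.
These values are not well-ordered, but those attainable under any one
target are.

Consistency asks only for finitely many errors on each pair of a fixed
target and an input sequence. \citet{lu2026} proved that this guarantee
also has a descent certificate: a linear order on finite traces that is
well-founded on the traces of each target. His construction is much more
elaborate than the three scales above. It compares mistake histories in
the Kleene--Brouwer order, which is dense. On $\kappa$ inputs, the only
evident bound on the order type of a target's traces is $\kappa^+$.
We ask whether a better construction could use a simpler order or
shorter well-orders.

Our first result shows that the order cannot be simplified. For each
uncountable $\kappa$, we construct a consistent class on $\kappa$ inputs
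such that every witness order contains the full Kleene--Brouwer order on
$\kappa^{<\omega}$. Since that order also suffices for every class on
$\kappa$ inputs, it is the least scale that does so, up to mutual
embeddability. Our second result shows that on $\aleph_1$ inputs the
well-orders can be shortened, and by exactly how much. They can always be
made shorter than $\omega_1^{\omega+2}$, and no smaller ordinal has this
property.

The lower bounds rest on a splitting lemma. The inputs of our class form
a tree, and certain targets follow different finite patterns in different
subtrees. If a witness order interleaved the evidence from these subtrees
too much, one such target would realize an infinite descending sequence.
The order must therefore place many subtrees in separate blocks, and the
same holds inside every block. The difficulty is to have enough targets
to defeat every order while keeping the class consistent. We obtain them
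from a coloring theorem of \citet{moore2006} at $\aleph_1$, and from the
club guessing theorem of \citet{shelah1994} at larger cardinals.

The embedding result is sharp at every uncountable cardinal. The optimal
length is determined here only for $\aleph_0$ and $\aleph_1$. For larger
regular cardinals, we show that the exponent $\omega+2$ no longer
suffices. Section~\ref{sec:discussion} extends the lower bounds to
arbitrary mistake counters and discusses related work.

\section{Setup and main results}\label{sec:setup}
All arguments take place in ZFC. Sums, products, and powers of ordinals
are ordinal operations. Let $X$ be a set of inputs and $H\subseteq2^X$
a class of targets. An \emph{example} is a member of $X\times2$, and a
\emph{history} is a finite sequence of examples. Sequences are indexed
from $0$, and $\Fin$ denotes the set of finite subsets of $\omega$.

\paragraph{Consistency.}
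A learner $f$ assigns a predictor $f_\tau:X\to2$ to each history $\tau$.
It is \emph{consistent} for $H$ if, for each $h\in H$ and each sequence
$(x_n)_{n<\omega}$, only finitely many $n$ satisfy
$f_{((x_i,h(x_i)))_{i<n}}(x_n)\ne h(x_n)$. A class is consistent if it
has a consistent learner.

\paragraph{Traces and witness orders.}
Let $\Fh$ be the set of finite subsets of $\graph(h)$, and let
$\FH=\bigcup_{h\in H}\Fh$. Members of $\FH$ are \emph{traces}. A history
$\tau$ is \emph{realizable} if its set of entries $\tr(\tau)$ is a trace.
Two sets of examples \emph{conflict} if they give some input opposite
labels. Given a linear order $\prec$ on $\FH$, write $m(p)$ for the
$\prec$-least subset of the trace $p$. We call $\prec$ a
\emph{witness order} if
\begin{enumerate}
\item $m(p)\ne m(q)$ whenever the traces $p$ and $q$ conflict, and
\item $\prec$ well-orders $\Fh$ for each $h\in H$.
\end{enumerate}
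By \citet[Theorem~2.1]{lu2026}, a class is consistent if and only if it
has a witness order.

\paragraph{The Kleene--Brouwer order.}
For finite sequences $s,t$ over a well-ordered set, put $s<t$ if $s$
properly extends $t$, or if $s$ has the smaller entry at the first place
where they differ. Write $\K_\kappa$ for this linear order on the set
$\kappa^{<\omega}$ of finite sequences from $\kappa$. We use the classical
fact that it well-orders every prefix-closed set with no infinite branch;
see \citet[Lemma~3.3]{lu2026} for a proof.

\paragraph{Length.}
The \emph{length} $\ell_\prec(h)$ is the order type of $(\Fh,\prec)$.
For an infinite cardinal $\kappa$, let $\Lambda(\kappa)$ be the least
ordinal $\theta$ such that every consistent class on at most $\kappa$
inputs has a witness order with $\ell_\prec(h)<\theta$ for all targets
$h$. Counting traces gives $\Lambda(\kappa)\le\kappa^+$.

\subsection{Optimal witness orders}
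\begin{theorem}[Optimal order type]\label{thm:type}
Let $\kappa$ be an uncountable cardinal.
\begin{enumerate}
\item Every consistent class on at most $\kappa$ inputs has a witness
order that embeds into $\K_\kappa$.
\item There is a consistent class $H_\kappa$ on $\kappa$ inputs such that
$\K_\kappa$ embeds into every witness order for $H_\kappa$.
\end{enumerate}
\end{theorem}

The first part is essentially Lu's construction, and the second is the
matching lower bound.

\begin{theorem}[Optimal length]\label{thm:length}
We have
\[
 \Lambda(\aleph_0)=\omega^2,\qquad
 \Lambda(\aleph_1)=\omega_1^{\omega+2}.
\]
For every regular $\kappa\ge\aleph_2$, we have
$\Lambda(\kappa)\ge\kappa^{\omega\cdot2}$.
\end{theorem}

\section{Proofs of the theorems}\label{sec:proof}
The empty class needs no argument, so classes are assumed nonempty.
Products of linear orders are ordered lexicographically, with the first
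coordinate compared first.

\subsection{Counters and upper bounds}\label{sec:upper}
A \emph{counter} for a learner $f$ is a map $\Phi$ from realizable
histories to a linear order $L$ with two properties. First,
$\Phi(\tau^\frown e)\le\Phi(\tau)$ whenever $\tau^\frown e$ is realizable,
with strict inequality if $f_\tau$ misclassifies $e$. Second, for each
$h\in H$, the values of $\Phi$ on histories labeled by $h$ are
well-ordered. Denote their order type by $\theta_\Phi(h)$.

\begin{lemma}[Counters give witness orders]\label{lem:counter}
Suppose $\kappa$ is infinite, $|X|\le\kappa$, and $\Phi$ is a counter with
values in $L$. Then $H$ has a witness order that embeds into
$L\times\kappa$ and satisfies
$\ell_\prec(h)\le\kappa\cdot\theta_\Phi(h)$ for all $h\in H$.
\end{lemma}
\begin{proof}
Put $\Psi(p)=\min\{\Phi(\tau):\tr(\tau)=p\}$. The minimum exists because
one target labels all these histories. Fix an injection
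$\nu:\FH\to\kappa$, and order traces by the pairs $(\Psi(p),\nu(p))$.
This well-orders $\Fh$ in type at most $\kappa\cdot\theta_\Phi(h)$.

Given a trace $r$, choose $\tau$ with $\tr(\tau)=r$ and
$\Phi(\tau)=\Psi(r)$. Suppose $m(p)=r$. If $f_\tau$ misclassified some
$e\in p$, then $\Psi(r\cup\{e\})\le\Phi(\tau^\frown e)<\Psi(r)$, contrary
to the minimality of $r$. Thus $f_\tau$ agrees with every $p$ satisfying
$m(p)=r$, and no two such traces conflict.
\end{proof}

\paragraph{Mistake trees.}
For a learner $f$, let $W_h$ be the tree of histories labeled by $h$ on
which every prediction of $f$ is wrong. Suppose no $W_h$ has an infinite
branch, as is the case when $f$ is consistent. Define $\mu(())=()$, and
let $\mu(\tau^\frown e)$ be $\mu(\tau)^\frown e$ if $f_{\mu(\tau)}$
misclassifies $e$, and $\mu(\tau)$ otherwise. Well-order the examples and
give histories the Kleene--Brouwer order. Then $\mu$ is a counter for the
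learner $\tau\mapsto f_{\mu(\tau)}$, since its values on histories
labeled by $h$ lie in $W_h$.

Note also that $f_\tau=h$ at every leaf $\tau$ of $W_h$. Hence a
consistent class has at most $\max(|X|,\aleph_0)$ members.

\begin{proof}[Proof of Theorem~\ref{thm:type}(1)]
Well-order the examples in type at most $\kappa$ and apply
Lemma~\ref{lem:counter} to $\mu$. The resulting witness order embeds into
$\K_\kappa\times\kappa$. This product embeds into $\K_\kappa$ by
\[
 ((s_0,\ldots,s_{n-1}),\xi)\longmapsto
 (0,s_0,0,s_1,\ldots,0,s_{n-1},1,\xi).\qedhere
\]
\end{proof}

\paragraph{List learners.}
Suppose each input $x$ is assigned a list $G(x)$ of predictors indexed by
$\omega$. Fix an ordering of $\omega\times\omega$ in type $\omega$.
On a history with inputs $x_0,\ldots,x_{t-1}$, the \emph{list learner}
finds the first pair $(j,n)$ with $j<t$ such that entry $n$ of $G(x_j)$
agrees with the history. It uses that predictor, or the zero function if
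there is no such pair.

Suppose entry $n$ of $G(x_j)$ agrees with all examples of a run, and
$(j,n)$ has $N$ predecessors. Then the list learner errs at most $N$ times
after round $j$, because each such error permanently disqualifies a
predecessor.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:length}]
If $X$ is countable, write $H=\{h_n:n<\omega\}$ and predict with the first
$h_n$ that agrees with the history. The negative of its index is a counter
with $\theta_\Phi(h_n)\le n+1$. Lemma~\ref{lem:counter} gives lengths below
$\omega^2$.

Now let $X=\omega_1$ and write $H=\{h_\beta:\beta<\omega_1\}$, allowing
repetitions. Let $G(x)$ enumerate $\{h_\beta:\beta\le x\}$. Define a
learner as follows. At even rounds, it runs a fixed consistent learner on
the examples from earlier even rounds. At odd rounds, it runs the list
learner on the full history. The even rounds ensure that its mistake
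trees have no infinite branch. Order examples by input and then by label.

Fix $h=h_\beta$. For $\tau\in W_h$, let $o(\tau)$ be the Kleene--Brouwer
order type of the set of nodes of $W_h$ extending $\tau$, including
$\tau$. Then
\begin{equation}\label{eq:sum}
 o(\tau)=\Bigl(\sum_{x<\omega_1}o\bigl(\tau^\frown(x,h(x))\bigr)\Bigr)+1,
\end{equation}
where histories outside $W_h$ contribute $0$. If $\tau$ contains an input
$x\ge\beta$, then $h$ occurs in $G(x)$. The list learner's bound then gives
a finite $d$ such that all extensions of $\tau$ in $W_h$ add at most $d$
entries. Induction on $d$ in \eqref{eq:sum} yields
$o(\tau)\le\omega_1^d+1<\omega_1^\omega$.

We claim that each $\tau\in W_h$ satisfies
$o(\tau)\le\omega_1^{\omega+1}\cdot\iota$ for some countable ordinal
$\iota$. Use well-founded induction on $W_h$. The terms of \eqref{eq:sum}
with $x<\beta$ are countable in number, so their sum has a bound of this
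form. The remaining terms sum to at most
$\omega_1^\omega\cdot\omega_1=\omega_1^{\omega+1}$. This proves the claim.
Applying Lemma~\ref{lem:counter} to $\mu$ gives
\[
 \ell_\prec(h)\le\omega_1\cdot o(())
 <\omega_1\cdot\omega_1^{\omega+2}=\omega_1^{\omega+2}.\qedhere
\]
\end{proof}

\subsection{Construction of the class}\label{sec:class}
We use the following two theorems of ZFC.
\begin{enumerate}
\item \citet{moore2006}: there is a coloring of the pairs
$\delta<\gamma<\omega_1$ with $\omega_1$ colors such that, for all
uncountable $A,B\subseteq\omega_1$, every color occurs on a pair
$\delta<\gamma$ with $\delta\in A$ and $\gamma\in B$.
\item \citet[Chapter~III]{shelah1994}: if $\lambda\ge\aleph_2$ is regular,
then each $\gamma<\lambda$ of cofinality $\omega$ can be assigned a
cofinal set $C_\gamma\subseteq\gamma$ of order type $\omega$ so that every
closed unbounded (club) subset of $\lambda$ contains some $C_\gamma$.
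\end{enumerate}
Given a filter, call a set \emph{null} if its complement is in the filter,
and \emph{positive} otherwise. ``Almost all'' means all but a null set.
The filter is $\lambda$-complete if a union of fewer than $\lambda$ null
sets is null. In the next lemma, property (a) will give consistency and
property (b) will give the lower bounds.

\begin{lemma}[Colorings]\label{lem:color}
For each regular uncountable $\lambda$, there are a proper
$\lambda$-complete filter on $\lambda$ in which bounded sets are null,
countable sets $C^\lambda_\gamma\subseteq\lambda$ for $\gamma<\lambda$,
and a map $c_\lambda:(\lambda+1)\times\lambda\to\Fin$ such that:
\begin{enumerate}
\item[(a)] If $C^\lambda_\gamma\cap\delta=C^\lambda_\gamma\cap\delta'$,
then $c_\lambda(\delta,\gamma)=c_\lambda(\delta',\gamma)$.
\item[(b)] If $S\subseteq\lambda$ is positive and $b\in\Fin$, then
$S^\delta=\{\gamma\in S:c_\lambda(\delta,\gamma)=b\}$ is positive for all
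sufficiently large $\delta<\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\lambda=\omega_1$, take the co-countable filter and
$C^\lambda_\gamma=\gamma$. For $\delta<\gamma$, define
$c_\lambda(\delta,\gamma)$ by composing Moore's coloring with a surjection
onto $\Fin$. For $\delta\ge\gamma$, let it be $\varnothing$. Then (a)
holds. Suppose that $S^\delta$ is countable for all $\delta$ in an
uncountable set $Z$. Recursively for $\xi<\omega_1$, choose
$\delta_\xi\in Z$ above all earlier $\gamma_\zeta$, and then
$\gamma_\xi\in S$ above $\delta_\xi$ and outside
$\bigcup_{\zeta\le\xi}S^{\delta_\zeta}$. Whenever
$\delta_\zeta<\gamma_\xi$, we have $\zeta\le\xi$ and hence
$c_\lambda(\delta_\zeta,\gamma_\xi)\ne b$. This contradicts Moore's
theorem.

For $\lambda\ge\aleph_2$, let $C^\lambda_\gamma$ be Shelah's set when
$\cf\gamma=\omega$, and $\varnothing$ otherwise. Take the filter generated
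by the sets
\[
 \Gamma(D)=\{\gamma<\lambda:\cf\gamma=\omega
 \text{ and }C^\lambda_\gamma\setminus D\text{ is finite}\},
 \qquad D\subseteq\lambda\text{ club}.
\]
It is proper by Shelah's theorem. It is $\lambda$-complete and makes
bounded sets null because the club filter has these properties.
Let $(b_n)_{n<\omega}$ list each member of $\Fin$ infinitely often. Put
$c_\lambda(\delta,\gamma)=b_n$ if $|C^\lambda_\gamma\cap\delta|=n<\omega$,
and $c_\lambda(\delta,\gamma)=\varnothing$ otherwise. Again (a) holds.

Suppose that for each $\delta$ in an unbounded set $Z$ there is a club
$D_\delta$ with $S^\delta\cap\Gamma(D_\delta)=\varnothing$. Let $D$ consist
of the limit points $\zeta<\lambda$ of $Z$ that lie in $D_\delta$ for every
$\delta\in Z\cap\zeta$. This set is club, so there is
$\gamma\in S\cap\Gamma(D)$. Enumerate $C^\lambda_\gamma$ as
$\zeta_0<\zeta_1<\cdots$. Choose $n\ge1$ such that $b_n=b$ and
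$\zeta_j\in D$ for all $j\ge n$. Then choose $\delta\in Z$ with
$\zeta_{n-1}<\delta<\zeta_n$. We have $c_\lambda(\delta,\gamma)=b$, and
$\zeta_j\in D_\delta$ for all $j\ge n$. Thus
$\gamma\in S^\delta\cap\Gamma(D_\delta)$, a contradiction.
\end{proof}

\paragraph{Inputs and targets.}
Fix an uncountable cardinal $\kappa$. Let $R$ be the set of regular
uncountable cardinals $\lambda\le\kappa$, and fix the objects of
Lemma~\ref{lem:color} for each of them. Put
\[
 T=\{(\lambda,\gamma):\lambda\in R,\ \gamma<\lambda\},\qquad X=T^{<\omega}.
\]
Thus inputs are finite sequences, and $|X|=\kappa$. For $b\in\Fin$, let
$g_b(\sigma)=\mathbf1\{|\sigma|\in b\}$. For $i<\omega$, $a\in\Fin$,
$\lambda\in R$, and $\delta\le\lambda$, let
\[
 h_{i,a,\lambda,\delta}(\sigma)=
 \begin{cases}
 g_a(\sigma),&|\sigma|\le i,\\
 g_{c_\lambda(\delta,\gamma)}(\sigma),
   &|\sigma|>i\text{ and }\sigma(i)=(\lambda,\gamma)
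    \text{ for some }\gamma,\\
 0,&\text{otherwise}.
 \end{cases}
\]
The class $H_\kappa$ consists of all the functions $g_b$ and
$h_{i,a,\lambda,\delta}$.

\begin{lemma}\label{lem:consistent}
The class $H_\kappa$ is consistent.
\end{lemma}
\begin{proof}
Let $G(\sigma)$ enumerate all $g_b$, together with all
$h_{i,a,\lambda,\delta}$ such that
$\delta\in C^\lambda_\gamma\cup\{\lambda\}$ for some entry
$(\lambda,\gamma)$ of $\sigma$. This family is countable. By the list
learner's bound, it suffices to show that on every input sequence, each
target agrees with a function listed by one of the inputs.

This is clear for $g_b$. For $h_{i,a,\lambda,\delta}$, let $I$ be the set
of $\gamma$ such that $(\lambda,\gamma)$ is an entry of some input in the
sequence. If $I$ is empty, use $g_{a\cap[0,i]}$. Otherwise, let $\delta'$
be the least member of $\{\lambda\}\cup\bigcup_{\gamma\in I}C^\lambda_\gamma$
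that is at least $\delta$. Then $h_{i,a,\lambda,\delta'}$ is listed.
Moreover, $C^\lambda_\gamma\cap\delta'=C^\lambda_\gamma\cap\delta$ for all
$\gamma\in I$, so it agrees with the target on the sequence by
Lemma~\ref{lem:color}(a).
\end{proof}

\subsection{Every witness order contains the Kleene--Brouwer order}
Fix any witness order $\prec$ for $H=H_\kappa$. For a possibly infinite
subset $Q$ of the graph of a target, let $m(Q)$ be its $\prec$-least
finite subset. This exists by well-foundedness for that target.
Enlarging $Q$ cannot increase $m(Q)$. If two such sets $Q,Q'$ conflict at
$x$, then $m(Q)\ne m(Q')$. Otherwise their common value $r$ would be the
least subset of both $r\cup\{(x,0)\}$ and $r\cup\{(x,1)\}$.

\paragraph{Positions.}
Write $g_b[\sigma]$ for the graph of $g_b$ restricted to $\sigma$ and its
extensions. A \emph{position} is a triple $P=(\sigma,a,p)$, where
$\sigma\in X$, $a\subseteq[0,|\sigma|]$, and $p$ is a finite subset of
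$\graph(g_a)$ whose inputs have length at most $|\sigma|$. For example,
$((),\varnothing,\varnothing)$ is a position. Define
\begin{align*}
 B(P)&=\{b\in\Fin:b\cap[0,|\sigma|]=a\},\\
 M(P)&=\{m(q):q\text{ is finite and }
 p\subseteq q\subseteq p\cup g_b[\sigma]\text{ for some }b\in B(P)\}.
\end{align*}
Each such $q$ is realized by $g_b$, and $m(p)$ is the largest member of
$M(P)$. Say that $P'$ \emph{refines} $P$ if $M(P')\subseteq M(P)$.
Write $P\ll P'$ if every member of $M(P)$ precedes every member of $M(P')$.
A sequence of positions is \emph{increasing} if it increases under $\ll$.

Given $P$ and $\lambda\in R$, put
\[
 Q_{\gamma,b}=p\cup g_b[\sigma^\frown(\lambda,\gamma)]
 \qquad(\gamma<\lambda,\ b\in B(P)).
\]
We always have $Q_{\gamma,b}\subseteq\graph(g_b)$. By the definition of the
other targets,
\begin{equation}\label{eq:realize}
 c_\lambda(\delta,\gamma)=b\quad\Longrightarrow\quad
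 Q_{\gamma,b}\subseteq\graph(h_{|\sigma|,a,\lambda,\delta}).
\end{equation}

\begin{lemma}[Splitting]\label{lem:split}
For each position $P=(\sigma,a,p)$ and each $\lambda\in R$, there are a
positive set $S\subseteq\lambda$ and refinements $P_\gamma$ of $P$, indexed
by $\gamma\in S$, such that:
\begin{enumerate}
\item Every member of $M(P_\gamma)$ strictly precedes $m(p)$ and is a subset
of $Q_{\gamma,b}$ for some $b\in B(P)$.
\item For each $\gamma\in S$, we have $P_\gamma\ll P_{\gamma'}$ for almost
all $\gamma'\in S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $k_{\gamma,b}=m(Q_{\gamma,b})$. For $b\in B(P)$, define
\[
 U_b=\{r\in\FH:\{\gamma:k_{\gamma,b}\prec r\}\text{ is positive}\}.
\]
These sets are final segments of $\prec$, so any two are comparable by
inclusion.

We first show that one of them is largest. If not, there is a chain
$U_{b_0}\subsetneq U_{b_1}\subsetneq\cdots$. Choose
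$t_n\in U_{b_{n+1}}\setminus U_{b_n}$. Since $t_n\in U_{b_{n+1}}$ and
$t_{n+1}\notin U_{b_{n+1}}$, the set
\[
 S_n=\{\gamma:t_{n+1}\preceq k_{\gamma,b_{n+1}}\prec t_n\}
\]
is positive. By Lemma~\ref{lem:color}(b) and $\cf\lambda>\omega$, there is
a single $\delta<\lambda$ such that each $S_n$ has a member $\gamma_n$ with
$c_\lambda(\delta,\gamma_n)=b_{n+1}$. The traces $k_{\gamma_n,b_{n+1}}$
strictly decrease. By \eqref{eq:realize}, the target
$h_{|\sigma|,a,\lambda,\delta}$ realizes all of them, a contradiction.

Let $U_{b^*}$ be largest, and put
\[
 r_\gamma=k_{\gamma,b^*},\qquad S=\{\gamma<\lambda:r_\gamma\notin U_{b^*}\}.
\]
The set $S$ is positive. This is clear if $S=\lambda$. Otherwise, since
$g_{b^*}$ realizes every $r_\gamma$, there is a least $r_\gamma$ belonging
to $U_{b^*}$. The indices $\gamma'$ with $r_{\gamma'}\prec r_\gamma$ form a
positive set, which is contained in $S$ by minimality.

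Fix $\gamma\in S$. Then $r_\gamma$ belongs to no $U_b$. As $B(P)$ is
countable, almost all $\gamma'$ satisfy
\begin{equation}\label{eq:low}
 r_\gamma\preceq k_{\gamma',b}\qquad\text{for every }b\in B(P).
\end{equation}
Take one such $\gamma'$ and distinct $b,b'\in B(P)$. The sets
$Q_{\gamma',b}$ and $Q_{\gamma',b'}$ conflict and contain $p$. Hence
$k_{\gamma',b}$ and $k_{\gamma',b'}$ are distinct and both at most $m(p)$.
It follows that $r_\gamma\prec m(p)$, so $r_\gamma\not\subseteq p$.
Therefore $r_\gamma$ contains an example whose input extends
$\sigma^\frown(\lambda,\gamma)$. That example lies in no $Q_{\gamma',b}$
with $\gamma'\ne\gamma$. Thus the inequalities \eqref{eq:low} are all
strict for almost all $\gamma'$.

Choose an extension $\sigma_\gamma$ of $\sigma^\frown(\lambda,\gamma)$ whose
length exceeds every member of $b^*$ and the length of every input in
$r_\gamma$. Then $P_\gamma=(\sigma_\gamma,b^*,p\cup r_\gamma)$ is a
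position. Each $b\in B(P_\gamma)$ belongs to $B(P)$, and $g_b$ agrees with
$r_\gamma$. Consequently, each $q$ in the definition of $M(P_\gamma)$
satisfies $p\cup r_\gamma\subseteq q\subseteq Q_{\gamma,b}$ for some
$b\in B(P)$. This shows that $P_\gamma$ refines $P$, and that
\[
 k_{\gamma,b}\preceq m(q)\preceq r_\gamma\prec m(p).
\]
The first assertion follows. For the second, $r_\gamma$ bounds
$M(P_\gamma)$ from above, while each member of $M(P_{\gamma'})$ is at least
some $k_{\gamma',b}$. Now apply the strict form of \eqref{eq:low}.
\end{proof}

\paragraph{Selecting increasing sequences.}
In the setting of the lemma, let $(A_\xi)_{\xi<\lambda}$ be any sequence of
positive subsets of $S$. We can recursively choose $\gamma_\xi\in A_\xi$
so that $(P_{\gamma_\xi})_{\xi<\lambda}$ is increasing. Indeed, each earlier
choice excludes a null set, and the filter is $\lambda$-complete.

\begin{proof}[Proof of Theorem~\ref{thm:type}(2)]
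Every position $(\sigma,a,p)$ has an increasing $\kappa$-sequence of
refinements $P'$ for which $M(P')$ lies strictly below $m(p)$. If $\kappa$
is regular, this follows by selection with $\lambda=\kappa$. If $\kappa$ is
singular, first use $\lambda=(\cf\kappa)^+$ and keep the first $\cf\kappa$
refinements. Take a sequence $(\lambda_\xi)_{\xi<\cf\kappa}$ in $R$ that is
cofinal in $\kappa$, and replace refinement $\xi$ by an increasing
$\lambda_\xi$-sequence of its own refinements. The resulting sequence has
length at least $\kappa$.

Starting from any position, recursively define $P_s=(\sigma_s,a_s,p_s)$ for
$s\in\kappa^{<\omega}$ so that $(P_{s^\frown\xi})_{\xi<\kappa}$ is such a
sequence for $P_s$. If $s$ properly extends $t$, then
$m(p_s)\prec m(p_t)$. If $s$ extends $u^\frown\xi$ and $t$ extends
$u^\frown\eta$ with $\xi<\eta$, then the same inequality follows from
$P_{u^\frown\xi}\ll P_{u^\frown\eta}$. Thus $s\mapsto m(p_s)$ embeds
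$\K_\kappa$ into $\prec$.
\end{proof}

\subsection{Lower bounds on length}\label{sec:lower}
The copy of $\K_\kappa$ is spread over many targets. We now collect a long
part of it under a single target. Assume that $\kappa$ is regular and
uncountable, and keep the witness order $\prec$ for $H_\kappa$.

Splitting $n$ times shows that every position has an increasing
$\kappa^n$-sequence of refinements. We also use a standard pigeonhole
principle \citep{milner1965}: if $\kappa^n$ is colored with fewer than
$\kappa$ colors, then some color class has order type $\kappa^n$.
For the induction step, view $\kappa^{n+1}$ as $\kappa$ consecutive copies
of $\kappa^n$. Choose a color of full type in each copy, and note that one
color is chosen $\kappa$ times.

\begin{lemma}[Long targets]\label{lem:long}
Let $P=(\sigma,a,p)$ be a position and let $\lambda\in R$. For all
sufficiently large $\delta<\lambda$, the target
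$h=h_{|\sigma|,a,\lambda,\delta}$ has the property that $M(P)\cap\Fh$ has
order type at least $\kappa^\omega\cdot\lambda$.
\end{lemma}
\begin{proof}
Take $S$ and $(P_\gamma)_{\gamma\in S}$ from Lemma~\ref{lem:split}. For
$\gamma\in S$ and $n<\omega$, the set $M(P_\gamma)$ has a subset of order
type $\kappa^n$. Each of its members is contained in one of the countably
many sets $Q_{\gamma,b}$. By the pigeonhole principle, one value
$b=b(\gamma,n)$ serves a subset of type $\kappa^n$.

For each $n$, completeness of the filter gives $b_n$ such that
$\{\gamma\in S:b(\gamma,n)=b_n\}$ is positive. By
Lemma~\ref{lem:color}(b), for all sufficiently large $\delta$, every set
\[
 S_n=\{\gamma\in S:b(\gamma,n)=b_n=c_\lambda(\delta,\gamma)\}
 \qquad(n<\omega)
\]
is positive. Fix such a $\delta$. By \eqref{eq:realize},
$M(P_\gamma)\cap\Fh$ has type at least $\kappa^n$ whenever $\gamma\in S_n$.

Select an increasing sequence $(P_{\gamma_\xi})_{\xi<\lambda}$ with
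$\gamma_{\omega\cdot\eta+n}\in S_n$ for all $\eta<\lambda$ and $n<\omega$.
For each $\eta$, the corresponding $\omega$ positions contribute type at
least $\sum_{n<\omega}\kappa^n=\kappa^\omega$ to $M(P)\cap\Fh$. These
$\lambda$ contributions occur one after another.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:length}]
\emph{The case $\kappa=\aleph_1$.}
Take an increasing $\omega_1$-sequence of positions. After thinning it, all
its positions have the same pair $(|\sigma|,a)=(i,a)$. Given
$\iota<\omega_1$, choose $\delta<\omega_1$ large enough for
Lemma~\ref{lem:long} to apply, with $\lambda=\omega_1$, to each of the
first $\iota$ positions. The same target serves all of them, so
\[
 \ell_\prec(h_{i,a,\omega_1,\delta})\ge\omega_1^{\omega+1}\cdot\iota.
\]
Hence the lengths have supremum at least $\omega_1^{\omega+2}$ for every
witness order of $H_{\aleph_1}$.

\emph{The case of regular $\kappa\ge\aleph_2$.}
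Take an increasing $\kappa^n$-sequence of positions. Assign to each a target
given by Lemma~\ref{lem:long} with $\lambda=\omega_1$. There are at most
$\aleph_1<\kappa$ such targets, so one target is assigned to a subsequence
of type $\kappa^n$. Its length is at least
$\kappa^\omega\cdot\kappa^n=\kappa^{\omega+n}$. Since $n$ is arbitrary,
$\Lambda(\kappa)\ge\kappa^{\omega\cdot2}$.

\emph{The countable case.}
On $X=\omega\times\omega$, consider the targets
$u_a(n,j)=\mathbf1\{n\in a\}$ for $a\in\Fin$. This class is countable,
hence consistent. Fix a witness order. We prove the following by induction
on $d$: if $p$ is a trace with inputs in $n\times\omega$, then there is
$a\subseteq n+d$ such that $u_a$ realizes $p$ and the predecessors of
$m(p)$ in $\mathcal F_{u_a}$ have type at least $\omega\cdot d$.

The case $d=0$ is immediate. For the step from $d$ to $d+1$, fix $j$.
The two extensions of $p$ by an example at $(n,j)$ are realizable and
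conflict. One of them, $p_j$, therefore has $m(p_j)\prec m(p)$. The trace
$m(p_j)$ must contain the new example, so these traces are distinct for
distinct $j$. The induction hypothesis assigns to $p_j$ a set
$a_j\subseteq n+d+1$. Infinitely many $a_j$ equal one set $a$. In
$\mathcal F_{u_a}$, the trace $m(p)$ then has infinitely many predecessors
at places $\omega\cdot d$ or later. This completes the induction and gives
$\Lambda(\aleph_0)\ge\omega^2$.
\end{proof}

\section{Discussion}\label{sec:discussion}
\subsection{Technical interpretation}
A witness order has to compare all traces, including those that differ only
in irrelevant examples. It also ignores the order in which examples arrived.
Neither feature causes the lower bounds for $H_\kappa$. A counter may have
ties and may depend on the full history, yet it is subject to the same
bounds.

\begin{proposition}[Arbitrary counters]\label{prop:counter}
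Let $\kappa$ be uncountable, and let $\Phi$ be a counter with values in $L$
for any learner on $H_\kappa$. Then $\K_\kappa$ embeds into $L$. If
$\kappa=\aleph_1$, then $\sup_h\theta_\Phi(h)\ge\omega_1^{\omega+2}$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:counter} and Theorem~\ref{thm:type}, $\K_\kappa$ embeds
into $L\times\kappa$. If $s<t$ in $\K_\kappa$, then for large $\xi$ the
descending sequence $t^\frown\xi,\ t^\frown(\xi,0),\ t^\frown(\xi,0,0),\ldots$
lies between them. Their images therefore cannot lie in the same
well-ordered fiber $\{l\}\times\kappa$. Projecting to $L$ gives an
embedding.

If $\theta=\sup_h\theta_\Phi(h)<\omega_1^{\omega+2}$, then
Lemma~\ref{lem:counter} bounds all lengths by
$\omega_1\cdot\theta<\omega_1^{\omega+2}$. This contradicts
Section~\ref{sec:lower}.
\end{proof}

Consequently, for uncountable $\kappa$, a linear order supports counters for
all consistent classes on $\kappa$ inputs if and only if it contains
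$\K_\kappa$. No order omitting the rationals has this property, since
$\K_\kappa$ is dense. Neither does the real line, since $\K_\kappa$ contains
$\omega_1$. Uncountability is necessary here: on countable domains,
Section~\ref{sec:upper} gives counters with values in the nonpositive
integers.

The three factors in
$\omega_1^{\omega+2}=\omega_1^\omega\cdot\omega_1\cdot\omega_1$ can be read
from the upper bound. Once an input has placed the target on a countable
list, the number of further errors is bounded, which accounts for
$\omega_1^\omega$. There are $\omega_1$ choices of that input. Finally, the
mistake histories containing no such input form a countable well-order whose
type depends on the target. The lower bound shows that no factor can be
saved. We do not know the value of $\Lambda(\aleph_2)$, or whether ZFC
decides it.

\subsection{Connections to earlier work}
\paragraph{Ordered counters.}
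\citet{freivalds1993} introduced ordinal counters for mind changes, and
\citet{sharma2004} studied counters in more general ordered sets. Those
works concern computable identification. The counters used here are
variants for prediction errors, with the well-foundedness requirement of
\citet{lu2026}. The use of mistake trees and their Kleene--Brouwer order in
Section~\ref{sec:upper} also comes from that paper.

\paragraph{Finite evidence.}
\citet{zhou2026} construct stable compression schemes for classes of finite
Littlestone dimension by scanning a well-ordered list of finite samples.
\citet{li2026} characterize language generation by finite witnesses and
establish a hierarchy of witness sizes. Both measure the number of examples
in a piece of evidence. Our bounds concern the order in which the pieces of
evidence must be arranged.

\paragraph{Colorings.}
Colorings that split every positive set into many positive pieces descend
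from Ulam matrices; see \citet{inamdar2023} for a systematic treatment.
Property (b) of Lemma~\ref{lem:color} is of this kind, and we claim no
novelty for it. The application requires property (a) at the same time, so
that a countable list can imitate every target on the inputs observed.

\subsection{Implications for inductive reasoning}
Lu's theorem shows that whenever eventual correctness is attainable, it can
be attained by following one preference over finite evidence. The results
above describe what that preference may have to look like. On an uncountable
domain, there are solvable problems for which every such preference contains
lexicographic comparisons of every finite depth. This complexity belongs to
the learning problem, since changing the learner or its measure of progress
does not remove it.

\begin{thebibliography}{99}
\bibitem[Bousquet et~al.(2021)]{bousquet2021}
Olivier Bousquet, Steve Hanneke, Shay Moran, Ramon van Handel, and Amir
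Yehudayoff.
\newblock A theory of universal learning.
\newblock In \emph{Proceedings of STOC}, pages 532--541, 2021.

\bibitem[Freivalds and Smith(1993)]{freivalds1993}
R\=usi\c{n}\v{s} Freivalds and Carl H. Smith.
\newblock On the role of procrastination in machine learning.
\newblock \emph{Information and Computation}, 107(2):237--271, 1993.

\bibitem[Inamdar and Rinot(2023)]{inamdar2023}
Tanmay Inamdar and Assaf Rinot.
\newblock Was Ulam right? I: Basic theory and subnormal ideals.
\newblock \emph{Topology and its Applications}, 323:108287, 2023.

\bibitem[Li et~al.(2026)]{li2026}
Xiaoyu Li, Andi Han, Jiaojiao Jiang, and Junbin Gao.
\newblock Characterizing language generation in the limit: Finite witnesses
and a separation-width hierarchy.
\newblock arXiv:2609.10525, 2026.

\bibitem[Littlestone(1988)]{littlestone1988}
Nick Littlestone.
\newblock Learning quickly when irrelevant attributes abound: A new
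linear-threshold algorithm.
\newblock \emph{Machine Learning}, 2(4):285--318, 1988.

\bibitem[Lu(2024)]{lu2024}
Zhou Lu.
\newblock When is inductive inference possible?
\newblock \emph{Advances in Neural Information Processing Systems},
37:92721--92744, 2024.

\bibitem[Lu(2026)]{lu2026}
Zhou Lu.
\newblock An order-theoretic characterization of consistent inductive
inference.
\newblock arXiv:2609.28551, 2026.

\bibitem[Milner and Rado(1965)]{milner1965}
Eric C. Milner and Richard Rado.
\newblock The pigeon-hole principle for ordinal numbers.
\newblock \emph{Proceedings of the London Mathematical Society (3)},
15:750--768, 1965.

\bibitem[Moore(2006)]{moore2006}
Justin Tatch Moore.
\newblock A solution to the $L$ space problem.
\newblock \emph{Journal of the American Mathematical Society},
19(3):717--736, 2006.

\bibitem[Sharma et~al.(2004)]{sharma2004}
Arun Sharma, Frank Stephan, and Yuri Ventsov.
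\newblock Generalized notions of mind change complexity.
\newblock \emph{Information and Computation}, 189(2):235--262, 2004.

\bibitem[Shelah(1994)]{shelah1994}
Saharon Shelah.
\newblock \emph{Cardinal Arithmetic}.
\newblock Oxford Logic Guides 29. Oxford University Press, 1994.

\bibitem[Zhou et~al.(2026)]{zhou2026}
Jianghong Zhou, Hao Rong, and Chen Lin.
\newblock Stable sample compression and recursive teaching at finite
Littlestone dimension.
\newblock arXiv:2612.25536, 2026.
\end{thebibliography}
\end{document}
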